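# The Value of Feedback in Decentralized Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bayesian change detection with a geometric prior is studied for sensors that quantize their current observations by rules that may depend on all past messages. Veeravalli characterized the optimal policy through a Bellman equation and found numerically that constant thresholds are almost as good. An explicit formula for the optimal delay is given here, with an error that is bounded uniformly in the false alarm probability and the parameters of the prior. A fixed quantizer attains the formula to the same accuracy. The sensors may be dependent. It is assumed only that the Kullback–Leibler divergence of the observations is finite and that the divergence of the messages attains a positive maximum. For independent Gaussian sensors with a shift in mean, the error bound depends only on the largest alphabet size. For one or two identical binary Gaussian sensors, the saving due to feedback is determined exactly in the limit of weak signals and rare changes, and it is strictly positive. An example shows that independence alone does not give a bound that is uniform over models.**

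***Index Terms*—Bayes problem, distributed detection, feedback, quantization, quickest change, second-order optimality.**

## I. INTRODUCTION

The aim of quickest change detection is to raise an alarm soon after the law of a data stream changes, while keeping false alarms rare. When one decision maker sees all the data and the change time is geometric, it is optimal to compare the posterior probability of a change with a threshold [2]. In a sensor network, the fusion center sees only quantized messages, and the quantizers become part of the design.

Veeravalli [1] solved this problem for independent sensors under the *quasi-classical* information structure, in which a message may depend on the sensor's current observation and on all past messages. He showed that the sensors should use monotone likelihood ratio quantizers (MLRQs) whose thresholds depend on the posterior probability. The thresholds and the optimal cost are obtained by solving a Bellman equation numerically. In his examples, constant thresholds chosen to maximize the Kullback–Leibler (KL) divergence performed almost as well. He suggested that independence of the sensors might be the reason, and left open both a rigorous result and the dependent case.

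The later answers that we know of are of first order. Mei [3] proved that constant MLRQs are asymptotically optimal under Lorden's criterion, given a second-moment condition; see also [4]. Tartakovsky and Veeravalli [5] gave first-order results in the Bayesian setting, and Xie and Cardone [6] treated one-bit quantizers with an unknown post-change parameter. At false alarm level $\alpha$, results of this kind allow a gap of $o(|\log\alpha|)$, and they concern a fixed model. Finer expansions are known when the observation law cannot be controlled [7], and second-order results exist for sensors that accumulate raw data, which is a different information structure [8]. In the related problem of sequential testing, fixed quantizers can be suboptimal even to first order [9].

After formulating the problem in Section II, we prove the following.

- Section III gives the optimal delay up to an additive constant that does not depend on $\alpha$ or on the geometric prior. A fixed KL-maximizing quantizer is within such a constant of the optimum. Finite divergence and the existence of an informative maximizer suffice; neither independence nor a second moment is needed.
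- Section IV shows that, for independent Gaussian mean shifts and alphabets of bounded size, the constant is also uniform in the number of sensors and in their signal strengths.
- Section V treats weak signals and rare changes. For $N\in\{1,2\}$ identical binary Gaussian sensors, feedback saves $(1-\alpha)(N/12+\gamma/N)+o(1)$ samples, where $\gamma\approx0.044$. For a sensor with three-valued observations, the saving is unbounded.

Several tools are borrowed. Writing a Bayes risk as the mean of a convex function of the stopped posterior is the "generalized parking" method [10], [11]. The series $W$ below and its logarithmic moments appear in the asymptotic expansions of [7], [12], [13]. Here they yield an exact identity that remains usable under adaptive quantization. Other tools are credited where they are used.

## II. PROBLEM FORMULATION

1) The change time satisfies $\mathsf P\{\Gamma=0\}=\nu$ and $\mathsf P\{\Gamma=i\}=(1-\nu)\rho(1-\rho)^{i-1}$ for $i\ge1$, where $0\le\nu<1$ and $0<\rho<1$. We put $d=-\log(1-\rho)$.

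2) Given $\Gamma$, the vectors $\mathbf X_k=(X_{1,k},\dots,X_{N,k})$, $k\ge1$, are independent. Their law is $P_0$ for $k<\Gamma$ and $P_1$ for $k\ge\Gamma$. The sensors are called *independent* if both laws are product measures.

3) Sensor $\ell$ sends $\phi_{\ell,k}(X_{\ell,k})\in\{0,\dots,D_\ell-1\}$, where $D_\ell\ge2$. The quantizer vector $\phi_k$ is a function of all messages sent before time $k$. The fusion center chooses a stopping time $\tau$ of the messages. A policy may be selected by an initial lottery.

4) Quantizer vectors are taken from a class $\mathcal Q$. For independent sensors, $\mathcal Q$ consists of vectors of MLRQs, whose cells are intervals of the local likelihood ratio. Otherwise it contains all quantizer vectors.

5) Let $L_\phi$ be the likelihood ratio of the message vector, and let $I(\phi)=E_1\log L_\phi$. We assume throughout that $D(P_1\|P_0)<\infty$ and that some $\phi^*\in\mathcal Q$ attains $I=\sup_\phi I(\phi)>0$. For independent sensors the supremum is attained [14]. We write $L_*=L_{\phi^*}$ and $\delta(\phi)=I-I(\phi)$.

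The performance indexes are $P_{\rm FA}=\mathsf P\{\tau<\Gamma\}$ and $E_{\rm DD}=\mathsf E(\tau-\Gamma)^+$. Only policies with $E_{\rm DD}<\infty$ are considered.

*1) Variational Formulation:* For $0<\alpha<1-\nu$, let $T_{\rm fb}(\alpha)$ be the infimum of $E_{\rm DD}$ subject to $P_{\rm FA}\le\alpha$. Let $T_{\rm ct}(\alpha)$ be the infimum over policies that use one fixed member of $\mathcal Q$, and $T_*(\alpha)$ the infimum when that member is $\phi^*$. A lottery with $\tau=0$ shows that we may require $P_{\rm FA}=\alpha$. The *value of feedback* is $T_{\rm ct}-T_{\rm fb}$.

*2) Bayesian Formulation:* The minimum of $P_{\rm FA}+cE_{\rm DD}$ is
$$R(c)=\inf_\alpha\{\alpha+cT_{\rm fb}(\alpha)\}.$$
For independent sensors, [1, Theorem 2 and Sec. III] shows that restricting the quantizers to MLRQs does not change $R(c)$. The convex nonincreasing function $T_{\rm fb}$ is determined by $R$, so item 4) entails no loss in $T_{\rm fb}$ either.

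## III. EXPLICIT SOLUTION FOR THE QUASI-CLASSICAL INFORMATION STRUCTURE

Let $p_k$ be the posterior probability of $\{\Gamma\le k\}$. Bayes' rule gives
$$q_k:=\frac{p_k}{\rho(1-p_k)},\qquad q_{k+1}=s_kL_{\phi_{k+1}},\qquad s_k:=\frac{q_k+1}{1-\rho}.\tag{1}$$
The variables $p,q,s$ are always related in this way. For a given policy, define
$$\langle F\rangle=\mathsf E\sum_{k<\tau}\rho(1-p_k)F(q_k,\phi_{k+1}).\tag{2}$$
We write $\langle F;B\rangle$ when the sum is restricted to the steps at which $B$ holds. Since $\rho(1-p_k)$ is the posterior probability of $\{\Gamma=k+1\}$, we have $\langle1\rangle=1-\nu-P_{\rm FA}$. Also, $\langle q\rangle=E_{\rm DD}$ and $\mathsf Ep_\tau=1-P_{\rm FA}$.

For a function $g$, put $\hat g(q)=\rho(1-p)g(q)$ and
$$\mathcal L_\phi g(q)=(1-\rho)E_0\,g(sL_\phi)-g(q).$$
The conditional mean of $\hat g(q_{k+1})$ at time $k$ is that of $\rho\mathbb 1\{\Gamma>k+1\}g(q_{k+1})$, namely $\rho(1-p_k)(1-\rho)E_0g(s_kL_{\phi_{k+1}})$. Hence, for bounded $\tau$ and integrable terms,
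$$\mathsf E\hat g(q_\tau)-\hat g(q_0)=\langle\mathcal Lg\rangle.\tag{3}$$
This extends to unbounded $\tau$ if $g$ is bounded, or if $g$ is continuous and $q_k$ is bounded for $k\le\tau$.

Suppose the quantizer rule is fixed. Let $\tau_A=\inf\{k:q_k\ge A\}$ and $\tau_A'=\inf\{k:q_k>A\}$. Both are finite, because $p_k\to1$, and both have $E_{\rm DD}\le A$. The false alarm probability of $\tau_A$ equals $1-\nu$ for $A\le q_0$ and decreases to zero. It is left-continuous in $A$, and its right limit is the false alarm probability of $\tau_A'$. Thus, for some $A\ge q_0$, a lottery between $\tau_A$ and $\tau_A'$ has $P_{\rm FA}=\alpha$. We call it the *threshold rule of level $\alpha$*.

### A. A Potential for the Delay

Let $L_1,L_2,\dots$ be independent copies of $L_*$ under $P_1$, and set
$$W=\sum_{j\ge0}\frac{(1-\rho)^j}{L_1\cdots L_j}=1+\frac{(1-\rho)W'}{L_1}.\tag{4}$$
Here $W'$ has the law of $W$ and is independent of $L_1$. Since $E_1L_*^{-1}\le1$, we have $\mathsf EW\le1/\rho$. Define
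$$G_0(q)=\frac1{I+d}\int_0^q\mathsf E\log(y+W)\,dy,\qquad G(q)=G_0(q)-q\,\mathcal L_{\phi^*}G_0(0).\tag{5}$$
Let $\Phi(p)=\rho(1-p)G(q)$ and $A_\alpha=(1-\alpha)/(\rho\alpha)$. Our formula for the optimal delay is
$$\Psi(\alpha)=\Phi(1-\alpha)-\Phi(\nu)=\rho\alpha\,G(A_\alpha)-\rho(1-\nu)\,G(q_0).\tag{6}$$
It involves only the prior and the law of $L_*$.

Other quantizers enter through the divergences
$$K_\theta(\phi)=E_0\big[(1-\theta+\theta L_\phi)\log(1-\theta+\theta L_\phi)\big].$$
Convexity gives $0\le K_\theta(\phi)\le\theta I(\phi)$. The *advantage* of $\phi$ in state $q$ is
$$a(q,\phi)=\frac{1-\rho}{I+d}\,\mathsf E\big[(s+W)\big(K_\theta(\phi)-K_\theta(\phi^*)\big)\big],\qquad\theta=\frac s{s+W}.\tag{7}$$

*Lemma 1:* We have $0<G''(q)\le\min\{1,1/((I+d)q)\}$. Every policy with $P_{\rm FA}=\alpha$ satisfies
$$E_{\rm DD}\ge\Psi(\alpha)+V-\langle a\rangle,\qquad V:=\mathsf E\Phi(p_\tau)-\Phi(1-\alpha)\ge0.\tag{8}$$
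Equality holds in the first inequality if $q_k$ is bounded by a constant for $k<\tau$. Moreover, for every $A\ge0$,
$$V\le\mathsf E\Big[p_\tau\int_A^{q_\tau}\Big(1-\frac y{q_\tau}\Big)G''(y)\,dy\Big],\tag{9}$$
with equality for $A=A_\alpha$. The bracket is defined at $q_\tau=0$ by continuity.

*Proof:* We have $(I+d)G''(q)=\mathsf E(q+W)^{-1}$. By (4),
$$\mathsf EW^{-1}\le\mathsf E\log W-\mathsf E\log(W-1)=I+d.$$
This proves the bounds on $G''$.

Also by (4), $sL_1+W'=(q+W)L_1/(1-\rho)$. Therefore
$$(\mathcal L_{\phi^*}G_0)'(q)=E_1G_0'(sL_*)-G_0'(q)=1.$$
Since $\mathcal L_\phi q=1$, it follows that $\mathcal L_{\phi^*}G=q$. For fixed $W$,
$$E_0[(sL_\phi+W)\log(sL_\phi+W)]=(s+W)\big[\log(s+W)+K_\theta(\phi)\big].$$
Hence $\mathcal L_\phi G=q+a(q,\phi)$, and $|a|\le q+1$.

The function $\Phi$ is a perspective of $G$, so it is convex and bounded below. Apply (3) to $G$ and $\tau\wedge n$. The right side converges to $E_{\rm DD}+\langle a\rangle$ by dominated convergence, and Fatou's lemma gives (8). If $q_k$ is bounded before $\tau$, then $\mathsf E[\Phi(p_n);\tau>n]\to0$, and equality follows.

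Finally, the bracket in (9) is the excess of $\Phi(p_\tau)$ over the tangent to $\Phi$ at the point corresponding to $A$. Its mean is $V$ plus the excess at $1-\alpha$. $\square$

Thus feedback can help in two ways. It can collect a positive advantage, or it can reduce the dispersion $V$ of the final posterior.

### B. The Optimal Delay

Let $h(\phi)=1-E_0\sqrt{L_\phi}$, $Z=\log L_*$, and $\psi(z)=z-1+e^{-z}$. Define
$$\eta=\inf_{\phi\in\mathcal Q}\{h(\phi)+\delta(\phi)\},\qquad\omega=\sup_{y\ge0}E_1[\psi(Z-y)\mid Z>y],$$
where null conditioning events are omitted. Let $\beta\ge0$ be the least number such that
$$K_\theta(\phi)-K_\theta(\phi^*)\le\beta\sqrt{\theta(1-\theta)}-\tfrac12\theta^2\delta(\phi)\tag{10}$$
for all $\phi\in\mathcal Q$ and $0<\theta<1$. None of $\eta,\omega,\beta$ depends on $\alpha$, $\rho$, or $\nu$.

*Lemma 2:* For every policy and every $M>0$,
$$(1-\rho)\langle h\sqrt s\,;\,s\ge M\rangle\le\frac6{\sqrt M},\qquad\mathsf E\sqrt W\le\frac5{\sqrt{h(\phi^*)}}.\tag{11}$$

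*Proof:* Let $Y\ge0$ and $\mathsf EY\le1$. We have
$$2(1-\mathsf E\sqrt Y)=\mathsf E(\sqrt Y-1)^2+1-\mathsf EY,\qquad|\sqrt{1-\theta+\theta Y}-1|\ge\tfrac\theta2|\sqrt Y-1|.$$
Hence $1-\mathsf E\sqrt{1-\theta+\theta Y}\ge\theta^2(1-\mathsf E\sqrt Y)/4$. Take $g(y)=\sqrt{y+M}-\sqrt M$ and $\theta=y/(y+M)$. Then
$$g(y)-\mathsf Eg(yY)\ge\tfrac1{12}(1-\mathsf E\sqrt Y)\sqrt y\,\mathbb 1\{y\ge M\}.$$
Concavity gives $(1-\rho)g(s)\le g(q+1)\le g(q)+1/(2\sqrt M)$, so
$$\mathcal L_\phi g\le\frac1{2\sqrt M}-\frac{1-\rho}{12}\,h(\phi)\sqrt s\,\mathbb 1\{s\ge M\}.$$
Apply (3) to $\tau\wedge n$, using $\hat g\ge0$, $\hat g(q_0)\le\nu/(2\sqrt M)$, and $\langle1\rangle\le1-\nu$. Monotone convergence gives the first bound.

By (4), $\mathsf Eg(W)\le1/(2\sqrt M)+\mathsf Eg(W'/L_1)$. Taking $Y=1/L_1$ gives $h(\phi^*)\mathsf E[\sqrt W;W\ge M]\le6/\sqrt M$. The choice $M=6/h(\phi^*)$ proves the second bound. $\square$

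*Theorem 1:* Under the assumptions of Section II, $\eta>0$, $\beta\le2$, and $\omega<\infty$. Put $r=\beta/\eta$. For all $\rho$, $\nu$, and $0<\alpha<1-\nu$,
$$\Psi(\alpha)-\frac{37r+200r^2}{I+d}\le T_{\rm fb}(\alpha)\le T_{\rm ct}(\alpha)\le T_*(\alpha)\le\Psi(\alpha)+2+\frac\omega{I+d}.\tag{12}$$

*Proof:* *The constants.* Since $Z$ takes finitely many values, $\omega<\infty$.

The quantity $\theta I-K_\theta(\phi^*)$ is the mutual information between a Bernoulli($\theta$) hypothesis and the message vector. It is at most the binary entropy of $\theta$, which is at most $2\sqrt{\theta(1-\theta)}$. Together with $K_\theta(\phi)\le\theta I-\theta\delta(\phi)$, this gives $\beta\le2$.

For $\eta$, we use the standard inequality
$$l\log l-l+1\le(2+\log^+l)(\sqrt l-1)^2.$$
With $x=\sqrt l$, it follows from $2\log x\le x-1/x$ for $x\ge1$, and from $\log x\le x-1-(x-1)^2/2$ for $x\le1$. Let $\Lambda=\log(dP_1/dP_0)$, and choose $b\ge0$ with $E_1(\Lambda-b)^+\le I/2$. Jensen's inequality for the convex function $l(\log l-b)^+$ gives
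$$I(\phi)\le2(2+b)h(\phi)+E_1(\Lambda-b)^+.$$
Consequently,
$$\eta\ge\frac I{4(2+b)}.\tag{13}$$

*The lower bound.* Put $w_0=5/\sqrt\eta$, so that $\mathsf E\sqrt W\le w_0$. By (7) and (10),
$$\frac{I+d}{1-\rho}\,a\le\beta w_0\sqrt s-\frac\delta2\,\mathsf E[s\theta],\qquad\mathsf E[s\theta]\ge s-\frac{w_0\sqrt s}2.$$
Let $\sqrt M=w_0\max\{1,8r\}$. If $s\ge M$ and $\delta\ge\eta/2$, these inequalities give $a\le0$. If $\delta<\eta/2$, then $h\ge\eta/2$. In all cases,
$$(I+d)\,a\le\beta w_0\sqrt M+2rw_0(1-\rho)h\sqrt s\,\mathbb 1\{s\ge M\}.$$
Lemma 2 yields $(I+d)\langle a\rangle\le25r(1+8r)+12r$. Now apply (8).

*The upper bound.* Use $\phi^*$ and the threshold rule of level $\alpha$, with threshold $A$. Then $a=0$ and $E_{\rm DD}=\Psi(\alpha)+V$. The event $\{\tau=0\}$ contributes nothing to (9).

Put $A_1=(A+1)e^d$. The intervals $[A,A+1]$ and $[A+1,A_1]$ each contribute at most one to the integral in (9). Thus
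$$V\le2+\frac{\mathsf E[\psi(\log^+(q_\tau/A_1));\Gamma\le\tau]}{I+d}.$$
On $\{\tau>k,\Gamma\le k+1\}$, the next message has its post-change law, and $y_k=\log(A_1/s_k)\ge0$. The conditional mean of $\psi((Z-y_k)^+)$ is at most $\omega P_1\{Z>y_k\}$, and $Z>y_k$ forces $\tau=k+1$. Summing over $k$ bounds the numerator by $\omega$. $\square$

*Remark 1:* In the Bayesian formulation, (12) shows that the best rule based on $\phi^*$ has risk at most
$$R(c)+c\Big(2+\frac{\omega+37r+200r^2}{I}\Big)$$
for every $c$, $\rho$, and $\nu$. This covers the Poisson and Gaussian examples of [1], as well as dependent sensors.

## IV. CONSTANT-THRESHOLD POLICY FOR GAUSSIAN SENSORS

Delays are of order $1/I$ for weak signals, so one might expect the constants in (12) to grow as $I\to0$. For Gaussian sensors they do not.

Suppose the sensors are independent and that, after normalization, sensor $\ell$ observes a change from $\mathcal N(0,1)$ to $\mathcal N(\mu_\ell,1)$ with $\mu_\ell>0$. Put $S=\sum_\ell\mu_\ell^2$ and $D=\max_\ell D_\ell$. The next lemma is proved in the Appendix.

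*Lemma 3:* There are constants $c_0,C>0$, depending only on $D$, such that
$$I\ge c_0S,\qquad\eta\ge c_0\min\{S,1\},\qquad\beta\le C\min\{S^2,1\},\qquad\omega\le CS.$$

*Theorem 2:* For independent Gaussian sensors with a shift in mean, there is a constant $C_D$, depending only on $D$, such that
$$\Psi(\alpha)-C_D\le T_{\rm fb}(\alpha)\le T_*(\alpha)\le\Psi(\alpha)+C_D$$
for all $N$, $\mu_1,\dots,\mu_N$, $\rho$, $\nu$, and $0<\alpha<1-\nu$.

*Proof:* By Lemma 3, $r=O(\min\{S,1\})$. Hence $r/I$, $r^2/I$, and $\omega/I$ are bounded in terms of $D$. Apply Theorem 1. $\square$

## V. WEAK-SIGNAL EXAMPLES

In this section $\nu=0$, the level $\alpha\in(0,1)$ is fixed, and $\mu$ is a signal strength. Limits are taken as $\mu\to0$ and $\rho/\mu^2\to0$. For one sensor, feedback means access to its own past messages.

*Example 1:* Consider identical independent Gaussian sensors with shift $\mu$ and binary messages. The case $N=2$ is the model of [1, Figs. 3 and 5]. Let $\Pi(dx)=x^{-2}e^{-1/x}dx$ on $(0,\infty)$, and define
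$$m_j(x)=\int\frac{x^2w^j}{(x+w)^{j+1}}\,\Pi(dw),\qquad\gamma=\gamma_0\int\frac{m_1^2}{m_0}\,d\Pi,\qquad\gamma_0=\frac4{9(\pi-2)}.\tag{14}$$

*Theorem 3:* In Example 1, with $N\in\{1,2\}$,
$$T_{\rm ct}(\alpha)=\Psi(\alpha)+(1-\alpha)\frac N{12}+o(1),\tag{15}$$
$$T_{\rm fb}(\alpha)=\Psi(\alpha)-(1-\alpha)\frac\gamma N+o(1).\tag{16}$$

The proof is in the Appendix. Numerical quadrature, which is not used in the proofs, gives $\gamma\approx0.044$. Feedback therefore saves about $0.13(1-\alpha)$ samples for one sensor and $0.19(1-\alpha)$ for two. In particular, the bounded gap in Theorem 2 cannot be replaced by a vanishing one.

The policies that approach (16) use feedback in two ways. As $Iq$ grows, they move the sensor threshold from about $1.38\mu$ to the KL-optimal value, about $0.79\mu$. Near the stopping boundary, they make a short correction so that $\log q$ crosses with almost no overshoot. These features resemble the trend and the abrupt corrections observed in [1], although we make no claim about the exact optimal threshold function.

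*Example 2:* One sensor observes $X\in\{-1,0,1\}$ and sends binary messages. The law $P_0$ is uniform, and
$$P_1(x)=\tfrac13\big[1+\mu x+\mu^2(3x^2-2)/24\big].$$

*Theorem 4:* In Example 2, $T_{\rm ct}(\alpha)-T_{\rm fb}(\alpha)=\Theta(1/\mu)$.

This is also proved in the Appendix. Independence holds trivially in Example 2, so it does not by itself imply a uniform bound such as that of Theorem 2.

## VI. CONCLUSION

Under the assumptions of Section II, the optimal quasi-classical delay is given by (6) up to a constant that is uniform in the false alarm level and the geometric prior. Feedback is worth a bounded number of samples whether or not the sensors are independent. For independent Gaussian mean shifts, the bound depends only on the largest alphabet size.

We have not evaluated $C_D$ or determined whether it must depend on $D$. The exact weak-signal value of feedback for $N\ge3$ also remains open. In that case the log-likelihood ratio can skip lattice points, and the overshoot argument for Theorem 3 no longer applies.

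## APPENDIX

The constants $C,c_0>0$ may change from line to line.

### A. Proof of Lemma 3

*Step 1: The bounds on $I$ and $\eta$.* For one sensor, the threshold $\mu/2$ gives divergence $(1-2Q)\log((1-Q)/Q)$, where $Q$ is the normal tail probability at $\mu/2$. Its ratio to $\mu^2$ is positive and continuous, with limits $1/\pi$ at zero and $1/8$ at infinity. Hence $c_0S\le I\le S/2$.

Under $P_1$, $\Lambda\sim\mathcal N(S/2,S)$. The inequality $(z-t)^+\le z^2/(4t)$, $t>0$, shows that $b=S/2+S/(2I)$ is admissible in (13). This gives the bound on $\eta$.

*Step 2: Nearly optimal partitions are nearly symmetric.* Let $X$ be standard normal. For a partition into at most $D_\ell$ intervals, let $\hat X$ be the conditional mean of $X$ given its cell. Put $F=E_0\hat X^2$ and $\Delta=\max F-F$. We claim that $F$ has a unique maximizing threshold vector $t^\circ$, that $t^\circ$ is symmetric, and that
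$$\min\{1,|t-t^\circ|\}+|E_0\hat X^3|+|E_0\hat XX^2|\le C\sqrt\Delta.\tag{17}$$
Uniqueness is classical [15]. We include the argument because we also need the Hessian.

The function $F$ is continuous on the compact set of ordered thresholds in $[-\infty,\infty]$. Splitting a cell increases it strictly, so its maximizers are interior. Let $c_{i-1},c_i$ be the means of the cells adjoining $t_i$, and put $\mathcal T_i(t)=(c_{i-1}+c_i)/2$. With $f_0$ the normal density,
$$\partial F/\partial t_i=2f_0(t_i)(c_i-c_{i-1})(\mathcal T_i(t)-t_i).$$
A cell mean is increasing in each endpoint, and its two partial derivatives sum to one minus the conditional variance. The Jacobian of $\mathcal T$ is therefore nonnegative, with row sums less than one.

It follows that $\mathcal T$ strictly decreases sup-norm distances. Its fixed point is unique, hence symmetric, and the Hessian of $F$ there is nonsingular. By compactness, $\Delta\ge c_0\min\{1,|t-t^\circ|^2\}$. The two moments in (17) are bounded, smooth near $t^\circ$, and zero at $t^\circ$. This proves (17).

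*Step 3: The bound on $\beta$.* Since $\beta\le2$, assume $S\le1$. Put $Y=L_\phi-1$. The identity
$$(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-\lambda}{1+\lambda y}\,d\lambda$$
gives
$$K_\theta(\phi)=\theta^2\big[I(\phi)+(1-\theta)M_\theta(\phi)\big],\qquad M_\theta(\phi)=E_0\int_0^1\frac{\lambda(1-\lambda)Y^3\,d\lambda}{(1+\lambda\theta Y)(1+\lambda Y)}.\tag{18}$$
Because $L_\phi$ is a conditional mean of $e^\Lambda$, Jensen's inequality gives $E_0|Y|^j=O(S^{j/2})$ and $E_0L_\phi^{-j}=O(1)$ for each fixed $j\ge1$, uniformly in $\phi$. Thus
$$|M_\theta-E_0Y^3/6|\le CE_0[Y^4(1+L_\phi^{-2})]\le CS^2.$$
Write $L_\phi=\prod_\ell(1+Y_\ell)$. Expanding the products in $E_0Y^3=E_0L_\phi^3-3E_0L_\phi^2+2$ gives
$$E_0Y^3=\sum_\ell E_0Y_\ell^3+O(S^2).$$

Fix a sensor and write $\mu=\mu_\ell$. Expanding $e^{\mu X-\mu^2/2}$ and conditioning on the cell gives, uniformly over partitions,
$$E_0Y_\ell^3=\mu^3E_0\hat X^3+O(\mu^4),$$
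$$I_\ell(\phi_\ell)=\tfrac12\mu^2F+\mu^3\big(\tfrac12E_0\hat XX^2-\tfrac16E_0\hat X^3\big)+O(\mu^4).\tag{19}$$
Let $\delta_\ell$ be this sensor's divergence deficit, so that $\delta=\sum_\ell\delta_\ell$. Comparison with $t^\circ$, using (17), gives
$$\delta_\ell\ge\tfrac12\mu^2\Delta-C\mu^3\sqrt\Delta-C\mu^4\ge\tfrac14\mu^2\Delta-C\mu^4.\tag{20}$$
Hence $|E_0Y_\ell^3|\le\frac12\mu^2\Delta+C\mu^4\le2\delta_\ell+C\mu^4$. Summing over the sensors yields
$$|M_\theta(\phi)-M_\theta(\phi^*)|\le\delta(\phi)/3+CS^2.\tag{21}$$
By (18), inequality (10) holds with $\beta=CS^2$.

*Step 4: The bound on $\omega$.* Write $Z=\sum_\ell Z_\ell$, and let $\bar z_\ell$ be the largest value of $Z_\ell$. We first show that $\bar z_\ell\le C(\mu+\mu^2)$. For small $\mu$, (17) and (20) show that the thresholds of $\phi_\ell^*$ are bounded, so $\bar z_\ell\le C\mu$.

For general $\mu$, let $t$ be a threshold between cells with log-likelihood ratios $z_-<z_+$, and put $l(t)=e^{\mu t-\mu^2/2}$. Stationarity of the divergence in $t$ gives
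$$l(t)(z_+-z_-)=e^{z_+}-e^{z_-}.$$
Under $P_0$, given $X>t>0$, the excess $X-t$ is stochastically smaller than an exponential variable of rate $t$. For $t\ge2\mu$, this implies $e^{z_+}\le E_0[l(X)\mid X>t]\le2l(t)$, so $z_+-z_-\le2$. For $t<2\mu$, it implies $e^{z_+}\le2l(2\mu)$. Thus $\bar z_\ell\le3\mu^2/2+2D$, which completes the bound on $\bar z_\ell$.

Since $E_1(Z_\ell^-)^2\le2E_1\psi(Z_\ell)\le2E_1Z_\ell$, we obtain
$$v:=\sum_\ell E_1(\bar z_\ell-Z_\ell)^2\le C(S+S^2).$$
We now use the Efron–Stein argument of Devroye and Lugosi [16]. For $y\ge0$, put $U=(Z-y)^+$ and $P=P_1\{Z>y\}$. Replacing $Z_\ell$ by an independent copy $Z_\ell'$ decreases $U$ by at most $(\bar z_\ell-Z_\ell')\mathbb 1\{Z>y\}$. Hence $\operatorname{Var}U\le vP$.

If $P\le1/2$, then $(E_1U)^2\le E_1U^2/2$, so $E_1U^2\le2vP$. If $P>1/2$, then $E_1U^2\le E_1Z^2\le v+I^2$. In both cases,
$$E_1[U^2\mid Z>y]\le C(S+S^2).$$
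Since $\psi(z)\le\min\{z,z^2/2\}$ for $z\ge0$, it follows that $\omega\le CS$. $\square$

### B. A Limit Law for Weak Signals

Consider a sequence of models with $\nu=0$ and
$$I\to0,\qquad\rho/I\to0,\qquad\sup_\phi E_0\big[|L_\phi-1|^3(L_\phi+L_\phi^{-3})\big]=o(I).\tag{22}$$
Both examples satisfy (22), with $I\asymp\mu^2$. By Taylor's theorem, $E_0(L_\phi-1)^2$, $E_1(L_\phi^{-1}-1)^2$, and $8h(\phi)$ all equal $2I(\phi)+o(I)$, uniformly in $\phi$. In particular, $\eta\sim I/4$.

Put $x=Is$, $w=IW$, and $\tilde m_j(x)=\mathsf E[x\theta(1-\theta)^j]$, where $\theta=x/(x+w)$. Lemma 2 gives $\mathsf E\sqrt w\le C$. Hence
$$\tilde m_1\le\tilde m_0\le x,\qquad\tilde m_1\le C\sqrt x,\qquad\tilde m_0\ge x-C\sqrt x,\qquad\tilde m_0\ge c_0\min\{x^2,1\}.\tag{23}$$
In particular, $\tilde m_1^2/\tilde m_0\le\min\{x,C\}$ and $\sqrt x\le C+\tilde m_0$. Using $h+\delta\ge c_0I$, $\delta\le I$, and (11) with $M=1/I$, we get
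$$\langle\sqrt x\rangle\le C\big(1+\langle\delta\tilde m_0\rangle/I\big).\tag{24}$$
Equations (7) and (18) become
$$a=\frac{1-\rho}{I(I+d)}\,\mathsf E\Big[x\theta\Big(-\delta+(1-\theta)\big(M_\theta(\phi)-M_\theta(\phi^*)\big)\Big)\Big].\tag{25}$$

The law $\Pi$ is familiar from the Brownian model [17], [18]. We need it under adaptive quantization.

*Lemma 4:* Assume (22).

a) The law of $w$ converges to $\Pi$. Consequently, $\tilde m_j\to m_j$ and $\tilde m_1^2/\tilde m_0\to m_1^2/m_0$ uniformly on bounded sets.

b) Suppose $P_{\rm FA}=\alpha$, $\langle\sqrt x\rangle=O(1)$, and $\langle\delta\min\{x^2,1\}\rangle=o(I)$. Then the measure $B\mapsto\langle1;x\in B\rangle$ converges weakly to $(1-\alpha)\Pi$, and $\langle\tilde m_0\rangle\to\infty$. The last two hypotheses hold if $\langle\delta\tilde m_0\rangle=O(I^2)$.

*Proof:* Let $f$ be smooth on $[0,\infty)$, with $f'$ of compact support. The third derivative of $l\mapsto f(xl)$ is bounded by $Cl^{-3}$, uniformly in $x$. For $g(q)=f(Iq)/I$, Taylor's theorem therefore gives, uniformly,
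$$\mathcal L_\phi g=f'(x)+(1-\delta/I)x^2f''(x)+o(1),\qquad\hat g=O(\rho/I).$$
Under the hypotheses of b), (3) yields $\langle f'+x^2f''\rangle\to0$. The same expansion applied to (4) yields $\mathsf E[f'(w)+w^2f''(w)]\to0$.

Both sequences of measures are tight. Any limit $\sigma$ satisfies $(x^2\sigma)'=\sigma$ in the sense of distributions on $(0,\infty)$, so it is a multiple of $\Pi$ there. Taking $f'(0)\ne0$ excludes an atom at zero. The total masses are $1$ and $1-\alpha$, respectively.

The uniform convergence in a) follows from equicontinuity away from zero and from (23) near zero. Since $m_0(x)\sim x$ at infinity, $\int m_0\,d\Pi=\infty$, which gives $\langle\tilde m_0\rangle\to\infty$. The last assertion follows from (23) and (24). $\square$

### C. Proof of Theorem 3

*Step 1: Nearly optimal policies.* By (21) and (25), for small $\mu$,
$$-C\sqrt x-2\delta\tilde m_0/I^2\le a\le C\sqrt x-\delta\tilde m_0/(3I^2).\tag{26}$$
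Also, $a\le0$ whenever $\delta\ge R_0I^2$, for a suitable constant $R_0$.

Consider policies with $P_{\rm FA}=\alpha$ and $E_{\rm DD}\le\Psi(\alpha)+O(1)$. By Theorem 2, only these are relevant to the infima. By (8), they satisfy $\langle a\rangle\ge-C$. The quantity $\langle\delta\tilde m_0\rangle$ is finite because $\langle q\rangle$ is. Combining (24) and (26) now gives
$$\langle\delta\tilde m_0\rangle=O(I^2),\qquad\langle\sqrt x\rangle=O(1).\tag{27}$$
Thus Lemma 4 applies to these policies.

*Step 2: Local expansions.* If $\delta\le R_0I^2$, then (17) and (20) show that the thresholds are $O(\mu)$. For a binary threshold $t=O(\mu)$, direct expansion gives
$$E_0Y_\ell^2=\frac{2\mu^2}\pi\Big[1-\Big(t-\frac\mu2\Big)^2+\frac{2t^2}\pi-\frac{\mu^2}{12}\Big]+o(\mu^4),$$
$$E_0Y_\ell^3=\frac{8\mu^3t}{\pi^2}+o(\mu^4),\qquad E_0Y_\ell^4=\frac{4\mu^4}{\pi^2}+o(\mu^4).$$
Up to $o(\mu^4)$, we have
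$$I_\ell=\tfrac12E_0Y_\ell^2-\tfrac16E_0Y_\ell^3+\tfrac1{12}E_0Y_\ell^4,\qquad M_\theta=\tfrac16E_0Y^3-\tfrac{1+\theta}{12}E_0Y^4.$$
To this order, $E_0Y^4$ and $E_0Y^3-\sum_\ell E_0Y_\ell^3$ do not depend on the thresholds.

Write $t_\ell=\mu(y_0+y_\ell)$, where $y_0=(3\pi-4)/(6(\pi-2))$. It follows that $I\sim N\mu^2/\pi$, that $\phi^*$ has $y_\ell=o(1)$, and that
$$\frac\delta{I^2}=\frac{\pi-2}{N^2}\sum_\ell y_\ell^2+o(1),\qquad\frac{M_\theta(\phi)-M_\theta(\phi^*)}{I^2}=\frac4{3N^2}\sum_\ell y_\ell+o(1),\tag{28}$$
uniformly in $\theta$ and in bounded $y_\ell$.

Put $u=N\mu\sqrt{2/\pi}$. Code the messages as $\pm1$, and let $\varepsilon$ be their average. Since $N\le2$, we have $\varepsilon\in\{-1,0,1\}$. For thresholds $|t_\ell|\le1$ with average $\bar t$, expansion of the normal tails gives
$$u^{-1}\log L_\phi=\varepsilon+\sqrt{2/\pi}\,(\bar t-\mu/2)+O\big(\mu^2+\max_\ell t_\ell^2\big).\tag{29}$$

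Finally, suppose that $P_{\rm FA}=\alpha$ and $q_\tau=Ae^{u\xi}$, with $\xi$ uniformly bounded. Since $\mathsf Ep_\tau=1-\alpha$, we have $u^{-1}\log(A_\alpha/A)=\mathsf E\xi+O(u)$. On the range of $q_\tau$, $G''(y)\sim1/(Iy)$, because $IA_\alpha\to\infty$ and $w$ is tight. Since $u^2/(2I)\to N$, the equality case of (9) gives
$$V=(1-\alpha)N\operatorname{Var}\xi+o(1).\tag{30}$$

*Step 3: Constant thresholds.* For a fixed quantizer, the fusion center faces Shiryaev's problem. Every $A>0$ is the Bayes threshold for some $c$, and stopping and continuing are both optimal at $q=A$ [2, Sec. 4.3]. Hence the threshold rule of level $\alpha$ is optimal. Its threshold is positive once $1-\rho>\alpha$.

Take any sequence of fixed quantizers whose delays are at most $\Psi(\alpha)+O(1)$. By (27) and $\langle\tilde m_0\rangle\to\infty$, we have $\delta=o(I^2)$. Thus $y_\ell\to0$, and (25), (27), and (28) give $\langle a\rangle\le o(1)$. By (29),
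$$u^{-1}\log L_\phi=\varepsilon+b_0\mu+o(\mu),\qquad b_0=\sqrt{2/\pi}\,(y_0-\tfrac12)\ne0.$$
Both $q_\tau$ and $A_\alpha$ lie in $[A,(A+1)e^{d+u(1+o(1))}]$. Therefore $A\asymp1/\rho$ and $0\le\xi\le1+o(1)$. We show that $\xi$ is asymptotically uniform.

Fix an integer $j\ne0$. Choose $\sigma$ with $\operatorname{Re}\sigma>0$ and $\sigma^2=-4\pi\mathrm i\,jb_0N\mu$. Put
$$z=(\sigma+2\pi\mathrm ij)/u,\qquad\kappa=\operatorname{Re}z\asymp\mu^{-1/2},\qquad g_z(q)=q(q/A)^z.$$
Then $|g_z|=g_\kappa$, $\hat g_z=p(q/A)^z$, and
$$\mathcal Lg_z=(q+1)E_1(sL_\phi/A)^z-g_z(q).$$
We have $E_1\varepsilon=O(\mu)$, $E_1\varepsilon^2=1/N+o(1)$, and $e^{2\pi\mathrm ij\varepsilon}=1$. For $A/4\le q\le A$, we also have $\log(s/q)=O(\rho)=o(\mu u)$. In this range, therefore,
$$\mathcal Lg_z=\Big[\frac{\sigma^2}{2N}+2\pi\mathrm ijb_0\mu+o(\mu)\Big]g_z=o(\mu)g_\kappa,$$
$$\mathcal Lg_\kappa=\Big[\frac{(\operatorname{Re}\sigma)^2}{2N}+o(\mu)\Big]g_\kappa\ge c_0\mu g_\kappa.$$

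For $q<A/4$, we have $sL_\phi\le\min\{A/2,2(q+1)\}$. Hence $|\mathcal Lg_z|$ and $|\mathcal Lg_\kappa|$ are at most $C2^{-\kappa}(q+1)^2/A$. Since $\mathcal L(q^2)\ge I(q+1)^2$, equation (3) gives $\langle(q+1)^2\rangle\le2A/I$. The range $q<A/4$ thus contributes $O(2^{-\kappa}/I)=o(1)$ to (3) for either function.

Now (3) for $g_\kappa$ gives $\langle\mu g_\kappa;q\ge A/4\rangle=O(1)$, and (3) for $g_z$ then gives
$$\mathsf E\big[p_\tau e^{(\sigma+2\pi\mathrm ij)\xi}\big]\to0.$$
Since $p_\tau\to1-\alpha$ uniformly and $\sigma\to0$, every nonzero Fourier coefficient of $\xi$ tends to zero. Thus $\xi$ converges to the uniform law on $[0,1]$, and (30) gives $V\to(1-\alpha)N/12$.

Equation (8) gives the lower bound in (15). The choice $\phi^*$, for which $a=0$, gives the upper bound.

*Step 4: The lower bound with feedback.* If $\delta\le R_0I^2$, then (28) and the Cauchy–Schwarz inequality give
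$$M_\theta(\phi)-M_\theta(\phi^*)\le2I\sqrt{\gamma_0\delta/N}+o(I^2).$$
Insert this into (25) and maximize over $\sqrt\delta$. Since $a\le0$ for all other quantizers, we obtain, uniformly in $q$ and $\phi$,
$$a\le\frac{\gamma_0}N\frac{\tilde m_1^2}{\tilde m_0}+o(1)\sqrt x.$$
By (27) and Lemma 4, $\limsup\langle a\rangle\le(1-\alpha)\gamma/N$. With (8), this proves the lower bound in (16).

*Step 5: A matching policy.* Fix $R>0$ and a large integer $n$. For a level $A\in[A_\alpha e^{-3u},A_\alpha]$, stop when $q\ge A$, and choose the quantizers as follows.

i) When $x\le R$, give every sensor the threshold $\mu(y_0+y(x))$, where
$$y(x)=\frac{2m_1(x)}{3(\pi-2)m_0(x)}.$$

ii) The first time that $q\ge Ae^{-(2n+4)u}$, choose $\zeta\in[0,1)$ so that
$$u^{-1}\log(q/A)+\zeta\equiv n^{-1/2}\pmod1.$$
For the next $n$ steps, give every sensor the threshold $\sqrt{\pi/2}\,\zeta/n$.

iii) At all other times, use $\phi^*$.

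Since $IA\to\infty$, rules i) and ii) do not conflict. By (29), the steps of $u^{-1}\log q$ near $A$ have size at most two. Hence no alarm occurs during ii), and $0\le\xi\le2$.

After ii), $u^{-1}\log(q/A)$ lies in $[-4n-4,-2]$ and is congruent to $n^{-1/2}+O(1/n)+o(1)$ modulo one. Over any fixed number of further steps, its increments converge in law to those of a simple symmetric random walk, which is lazy if $N=2$. This holds both before and after the change. The walk is recurrent and skips no integer, so $\mathsf P\{\xi\le2n^{-1/2}\}\to1$.

To obtain level $\alpha$ exactly, consider the levels $A_i=A_\alpha e^{-iu/\sqrt n}$ for $0\le i\le\lceil2\sqrt n\rceil$. The first policy has $P_{\rm FA}\le\alpha$, and the last has $P_{\rm FA}\ge\alpha$. A lottery between two adjacent policies therefore has $P_{\rm FA}=\alpha$. By (30), it has $V\le C/n+o(1)$.

During ii), (19) gives $\delta\le I(C/n^2+o(1))$. Since $\rho(1-p)s\le2$, these steps contribute at most $2nI$ to $\langle x\rangle$. They consequently contribute at most $I^2(C/n+o(1))$ to $\langle\delta\tilde m_0\rangle$. By (26), they contribute at least $-C/n-o(1)$ to $\langle a\rangle$.

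During i), $\delta\tilde m_0\le CRI^2$, and (25) and (28) give $a=\gamma_0m_1^2/(Nm_0)+o(1)$ uniformly. During iii), $\delta=a=0$. Thus Lemma 4 applies, and the equality case of (8) gives
$$E_{\rm DD}\le\Psi(\alpha)-(1-\alpha)\frac{\gamma_0}N\int_0^R\frac{m_1^2}{m_0}\,d\Pi+\frac Cn+o(1).$$
Letting $R,n\to\infty$ after the weak-signal limit proves (16). $\square$

### D. Proof of Theorem 4

For small $\mu$, the informative MLRQs are $\phi^+=\mathbb 1\{X=1\}$ and $\phi^-=\mathbb 1\{X\ge0\}$. Up to $O(\mu^4)$, they satisfy
$$E_0Y^2=\frac{\mu^2}2\pm\frac{\mu^3}{24},\qquad E_0Y^3=\pm\frac{\mu^3}4,\qquad I(\phi^\pm)=\frac{\mu^2}4\mp\frac{\mu^3}{48},\qquad M_\theta(\phi^\pm)=\pm\frac{\mu^3}{24}.$$
Thus $\phi^*=\phi^-$. By (18), $\beta=O(\mu^3)$. Also, $\eta\asymp\mu^2$ and $\omega=O(\mu^2)$. Theorem 1 gives the upper bound $O(1/\mu)$.

By (25), uniformly in $q$,
$$a(q,\phi^+)=\frac2{3\mu}\big(2\tilde m_1-\tilde m_0+o(\tilde m_0)\big).\tag{31}$$
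A policy that uses only $\phi^\pm$ has $h\ge c_0I$ and $\delta=o(I)$. By Lemma 2, it satisfies the hypotheses of Lemma 4 b) when $P_{\rm FA}=\alpha$.

For the constant quantizer $\phi^+$, we therefore have $\langle\tilde m_1\rangle=O(1)$ and $\langle\tilde m_0\rangle\to\infty$, so $\langle a\rangle\le0$ eventually. For $\phi^-$ and for the uninformative quantizer, $a\le0$ everywhere. Hence $T_{\rm ct}(\alpha)\ge\Psi(\alpha)$ eventually.

As $x\to0$, dominated convergence gives $m_j(x)/x^2\to\int w^{-1}\Pi(dw)=1$ for $j=0,1$. Choose $x_0>0$ such that $2m_1>m_0$ on $(0,x_0]$. Use $\phi^+$ when $x\le x_0$ and $\phi^-$ otherwise, with the threshold rule of level $\alpha$. By (31) and Lemma 4, $\langle a\rangle\ge c_0/\mu$.

The variable $\log q_\tau$ lies in an interval of length $O(\mu)$ that contains $\log A_\alpha$. Thus (9) gives $V=O(\mu^2/I)=O(1)$. The equality case of (8) now gives $T_{\rm fb}(\alpha)\le\Psi(\alpha)-c_0/\mu+O(1)$. $\square$
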